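\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\one}{\mathbf{1}}
\DeclareMathOperator{\tr}{Tr}
\DeclareMathOperator{\rank}{rank}

\title{On the Convex Envelope of the Dropout Regularizer:\\ A Short Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short, self-contained proof of a theorem of Mianjy and Arora: in a deep linear network, the convex envelope of the regularizer induced by dropout is a multiple of the squared nuclear norm, and the two agree exactly at maps that have an equalized implementation. The proof compares the random network with one scalar, the normalized number of paths that survive dropout. It uses (a) no closed form for the regularizer, (b) no computation of Fenchel conjugates, and (c) a single inequality for both the lower bound and the necessity of equalization. We also show that with two or more hidden layers, only maps of rank at most one can be equalized.
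\end{abstract}

\section{Introduction}

Dropout regularizes a neural network by silencing a random set of hidden nodes at each training step \citep{srivastava}. Linear networks are a natural place to ask which solutions this procedure prefers, since they keep the factored form of a deep model and still admit exact answers. With one hidden layer, dropout amounts to a squared nuclear norm penalty \citep{cavazza,mav}. \citet{ma} proved that at any depth, a multiple of this penalty is the convex envelope of the regularizer induced by dropout.

Their proof rests on a closed form for the regularizer, derived by a nested recursion. For $k$ hidden layers it has $2^k-1$ families of terms. They bound each family from below. They then evaluate the formula at test weights to estimate a Fenchel conjugate, and conjugate again to get the matching upper bound.

Here we do without the formula and the conjugates. If all paths through the network contribute the same matrix, dropout just multiplies the network map by a scalar $Z$, the number of surviving paths divided by its mean. The constant in the theorem is the variance of $Z$. For an arbitrary network, we switch dropout on in one layer at a time. The triangle inequality shows that each switch adds at least as much variance to the network as it adds to $sZ$, where $s$ is the nuclear norm of the (whitened) network map.

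\subsection{Notation}

We write $[k]=\{1,\dots,k\}$, $\one$ for an all-ones vector, and $\Pi_i=e_ie_i^\top$ for the $i$-th coordinate projection, with dimensions determined by the context. The Euclidean norm is $\|\cdot\|$. The spectral, Frobenius and nuclear norms are $\|\cdot\|_2$, $\|\cdot\|_F$ and $\|\cdot\|_*$; they coincide on matrices of rank at most one. Finally, $\langle A,B\rangle=\tr(A^\top B)$.

\subsection{Problem Setup}

Fix $k\ge1$ and positive widths $d_0,\dots,d_{k+1}$. Weights $W_j\in\R^{d_j\times d_{j-1}}$, $j\in[k+1]$, form an \emph{implementation} of the \emph{network map} $M=W_{k+1}\cdots W_1$. The data $(x,y)$ have finite second moments, and $C=\E[xx^\top]$ is positive definite.

Fix a retention probability $\theta\in(0,1)$ and put $\lambda=(1-\theta)/\theta$. The \emph{masks} $D_j\in\R^{d_j\times d_j}$, $j\in[k]$, are diagonal. Their diagonal entries are independent of each other and of the data, and equal $1/\theta$ with probability $\theta$ and $0$ otherwise. The entries $\delta_i$ of any one mask thus satisfy
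\begin{equation}\label{eq:moments}
\E[\delta_i]=1,\qquad \E[\delta_i^2]=1+\lambda,\qquad \E[\delta_i\delta_{i'}]=1\quad(i\ne i').
\end{equation}
The dropout objective is $L_\theta=\E\|y-W_{k+1}D_kW_k\cdots D_1W_1x\|^2$. The masked product has mean $M$, so $L_\theta=L(M)+R(\{W_j\})$, where $L(M)=\E\|y-Mx\|^2$ and
\[
R(\{W_j\})=\E\|W_{k+1}D_kW_k\cdots D_1W_1C^{1/2}\|_F^2-\|MC^{1/2}\|_F^2
\]
is the \emph{explicit regularizer}. The \emph{induced regularizer} is
\[
\Theta(M)=\inf\{R(\{W_j\}) : W_{k+1}\cdots W_1=M\},
\]
with $\Theta(M)=+\infty$ if $M$ has no implementation. Its \emph{convex envelope} is the largest convex function below it. This function turns out to be finite and continuous, so it is also the biconjugate, and we denote it by $\Theta^{**}$.

Our contributions are the following.
\begin{enumerate}
\item We prove the convex envelope theorem \citep[Theorem~2.6]{ma}, including its equality case, for all architectures and all $C$. The proof uses no earlier result on dropout.
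\item We show that for $k\ge2$, equality holds exactly at maps of rank at most one. \citet{ma} left open whether it holds at every implementable map.
\item We recover their description of the global optima by completing a square.
\end{enumerate}
Section~\ref{sec:results} states the results, Section~\ref{sec:proofs} contains the entire proof of the envelope theorem, and Section~\ref{sec:discussion} discusses earlier work. The last two items are proved in the appendix.

\section{Main Results}\label{sec:results}

\subsection{The explicit regularizer}

Given an implementation of $M$, write $N=MC^{1/2}$ and $s=\|N\|_*$. For a tuple $P=(P_1,\dots,P_k)$ of diagonal matrices $P_j\in\R^{d_j\times d_j}$, set
\[
F(P)=W_{k+1}P_kW_k\cdots P_1W_1C^{1/2},\qquad \tau(P)=\prod_{j=1}^k\frac{\tr P_j}{d_j}.
\]
Both maps are linear in each slot. Call $P$ a \emph{selector} if at least one slot holds a coordinate projection and every other slot holds a coordinate projection or the identity. Call it a \emph{path} if every slot holds a coordinate projection. For a selector, $F(P)$ is the part of $N$ that passes through the selected nodes, and $\tau(P)$ is the fraction of paths that do so.

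\begin{definition}[effective regularization parameter]
Let $\nu=\prod_{j=1}^k(1+\lambda/d_j)-1$.
\end{definition}

\begin{definition}[equalized network]\label{def:equalized}
An implementation is \emph{equalized} if $\|F(P)\|_F=s\,\tau(P)$ for every selector $P$.
\end{definition}

These are Definitions~2.4 and~2.5 of \citet{ma} in different notation. Multiplying out the product gives their sum for $\nu$. If $P$ selects nodes $i_1,\dots,i_l$ in layers $j_1<\dots<j_l$, then $\tau(P)=1/(d_{j_1}\cdots d_{j_l})$ and, with $W_{b\to a}=W_b\cdots W_a$,
\begin{equation}\label{eq:selector}
\|F(P)\|_F=\|e_{i_1}^\top W_{j_1\to1}C^{1/2}\|\cdot\prod_{p=1}^{l-1}|W_{j_{p+1}\to j_p+1}(i_{p+1},i_p)|\cdot\|W_{k+1\to j_l+1}e_{i_l}\|,
\end{equation}
because $F(P)$ is a scalar times an outer product. The right side is their product of head, middle and tail terms.

\begin{proposition}\label{prop:lower}
Every implementation satisfies $R(\{W_j\})\ge\nu s^2$. Equality holds if and only if it is equalized.
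\end{proposition}

\subsection{The induced regularizer}

\begin{theorem}[Convex envelope; \citealp{ma}]\label{thm:envelope}
For every architecture and every $M\in\R^{d_{k+1}\times d_0}$,
\[
\Theta^{**}(M)=\nu\|MC^{1/2}\|_*^2.
\]
Moreover, $\Theta(M)=\Theta^{**}(M)$ if and only if $M$ has an equalized implementation. In that case, the implementations of $M$ that minimize $R$ are exactly the equalized ones.
\end{theorem}

With one hidden layer, every implementable map can be equalized \citep{mav}. This fails as soon as there is a second.

\begin{corollary}\label{cor:rank}
If $k\ge2$, then $\Theta(M)=\Theta^{**}(M)$ if and only if $\rank M\le1$.
\end{corollary}

\subsection{Global optimality}

Let $\bar M=\E[yx^\top]C^{-1/2}$ have singular values $\sigma_1\ge\sigma_2\ge\cdots$, padded with zeros, and leading singular vectors $u_1,v_1$.

\begin{theorem}[\citealp{ma}]\label{thm:global}
If $\sigma_1-\sigma_2\ge\sigma_2/\nu$, then $L_\theta$ attains its minimum, and its minimizers are the equalized implementations of
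\[
M^*=\frac{\sigma_1}{1+\nu}\,u_1v_1^\top C^{-1/2}.
\]
\end{theorem}

Under this hypothesis, $M^*C^{1/2}$ is the result of soft-thresholding the singular values of $\bar M$ at $\nu\sigma_1/(1+\nu)$, which is the form given in their Theorem~2.7.

\section{Proofs}\label{sec:proofs}

The proof of Theorem~\ref{thm:envelope} has three steps.
\begin{enumerate}
\item Adding masks one at a time gives the lower bound (Proposition~\ref{prop:lower}).
\item The bound is tight at rank one (Lemma~\ref{lem:rankone}), and this determines the envelope.
\item The infimum defining $\Theta$ is attained (Lemma~\ref{lem:attained}). Only the equality case needs this step.
\end{enumerate}

\begin{proof}[Proof of Proposition~\ref{prop:lower}]
For $S\subseteq[k]$, let $D_S$ be the tuple with $D_j$ in each slot $j\in S$ and the identity elsewhere. Put
\[
X_S=F(D_S),\qquad Z_S=\tau(D_S)\ge0,\qquad g(S)=\E\|X_S\|_F^2-s^2\,\E[Z_S^2].
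\]
By \eqref{eq:moments}, the average $z_j=\tr(D_j)/d_j$ satisfies $\E[z_jD_j]=(1+\lambda/d_j)I$, and hence $\E[z_j^2]=1+\lambda/d_j$. The masks are independent, so
\begin{equation}\label{eq:correlation}
\E[Z_S^2]=\prod_{j\in S}(1+\lambda/d_j),\qquad \E[Z_SX_S]=\E[Z_S^2]\,N.
\end{equation}
In particular, $g([k])-g(\emptyset)=R-\nu s^2$. We show that $g$ is nondecreasing under inclusion.

Fix $S$ and $j\notin S$. For $i\in[d_j]$, let $T_i$ be the value of $F$ at $D_S$ with slot $j$ changed to $\Pi_i$. This matrix has rank at most one. Set
\[
t_i=\|T_i\|_F=\|T_i\|_*,\qquad a=sZ_S/d_j.
\]
We have $X_S=\sum_iT_i$ and $X_{S\cup\{j\}}=\sum_i\delta_iT_i$, where the entries $\delta_i$ of $D_j$ are independent of the $T_i$. By \eqref{eq:moments}, adding $j$ to $S$ raises $\E\|X_S\|_F^2$ by $\lambda\sum_i\E[t_i^2]$. By \eqref{eq:correlation}, it raises $s^2\E[Z_S^2]$ by $\lambda d_j\E[a^2]$. The triangle inequality and \eqref{eq:correlation} also give
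\[
\E\Big[Z_S\sum_it_i\Big]\ \ge\ \big\|\E[Z_SX_S]\big\|_*=s\,\E[Z_S^2].
\]
Multiplied by $s/d_j$, this reads $\sum_i\E[a(t_i-a)]\ge0$. Since $t_i^2-a^2=(t_i-a)^2+2a(t_i-a)$, we obtain
\begin{equation}\label{eq:key}
g(S\cup\{j\})-g(S)=\lambda\sum_i\E[t_i^2-a^2]\ \ge\ \lambda\sum_i\E[(t_i-a)^2].
\end{equation}
Thus $g$ is nondecreasing, and $R\ge\nu s^2$.

Suppose that $R=\nu s^2$. Then $g$ is constant, so \eqref{eq:key} gives $t_i=a$ almost surely, for all $S$, $j$ and $i$. Given a selector $P$, choose a slot $j$ holding a coordinate projection $\Pi_i$, and let $S$ consist of the other slots holding one. With positive probability, $D_l=P_l/\theta$ for all $l\in S$. On this event $t_i=\theta^{-|S|}\|F(P)\|_F$ and $a=\theta^{-|S|}s\,\tau(P)$. Hence the network is equalized.

Conversely, suppose that it is equalized. Each mask is a nonnegative combination of coordinate projections. By multilinearity, $T_i=\sum_Pc_PF(P)$ and $a=\sum_Pc_P\,s\,\tau(P)$, where the sums run over selectors and have the same coefficients $c_P\ge0$. The triangle inequality gives $t_i\le a$. No increment in \eqref{eq:key} is then positive, so $R=\nu s^2$.
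\end{proof}

\begin{lemma}\label{lem:rankone}
If $\rank M\le1$, then $M$ has an equalized implementation and $\Theta(M)=\nu\|MC^{1/2}\|_*^2$.
\end{lemma}

\begin{proof}
Write $M=uv^\top$. Take $W_1=\one v^\top$, $W_j=\one\one^\top/d_{j-1}$ for $2\le j\le k$, and $W_{k+1}=u\one^\top/d_k$. Since $\one^\top P_j\one=\tr P_j$, these weights implement $M$ and satisfy $F(P)=\tau(P)N$. They are equalized because $\|N\|_F=s$. Proposition~\ref{prop:lower} now gives the value of $\Theta(M)$.
\end{proof}

\begin{lemma}\label{lem:attained}
If $M$ has an implementation, then it has one with $R=\Theta(M)$.
\end{lemma}

\begin{proof}
For $j=1,\dots,k$ in turn, write $W_j=\Lambda V$, where $\Lambda$ is diagonal and the rows of $V$ (of $VC^{1/2}$ if $j=1$) are unit vectors. A zero row of $W_j$ gets a zero entry in $\Lambda$. Replace $(W_{j+1},W_j)$ by $(W_{j+1}\Lambda,V)$. Diagonal matrices commute, so $F$, $M$ and $R$ do not change.

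After this normalization, $W_1,\dots,W_k$ lie in a fixed bounded set. Squaring \eqref{eq:selector} for a path and summing over $i_1,\dots,i_k$, in that order, gives $\sum_{\text{paths }P}\|F(P)\|_F^2=\|W_{k+1}\|_F^2$. As $P$ ranges over the paths, the events $D_{[k]}=P/\theta$ are disjoint. They have a common probability $\pi>0$ that does not depend on the weights. Therefore
\[
R+\|N\|_F^2=\E\|F(D_{[k]})\|_F^2\ \ge\ \pi\,\theta^{-2k}\|W_{k+1}\|_F^2.
\]
A minimizing sequence of normalized implementations of $M$ is thus bounded. By continuity, any of its limit points implements $M$ and attains the infimum.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:envelope}]
The function $h(M)=\nu\|MC^{1/2}\|_*^2$ is convex, and $h\le\Theta$ by Proposition~\ref{prop:lower}. Let $f\le\Theta$ be any convex function. For $M\ne0$, take a singular value decomposition $MC^{1/2}=\sum_is_ip_iq_i^\top$, so that $s=\sum_is_i$. Then $M$ is the convex combination $\sum_i(s_i/s)M_i$ of the rank-one maps $M_i=s\,p_iq_i^\top C^{-1/2}$. By Lemma~\ref{lem:rankone},
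\[
f(M)\le\sum_i\frac{s_i}{s}\,\Theta(M_i)=\nu s^2=h(M).
\]
Also $f(0)\le\Theta(0)=0$. Hence $h$ is the convex envelope.

By Lemma~\ref{lem:attained}, $\Theta(M)=h(M)$ holds if and only if some implementation of $M$ has $R=h(M)$. By Proposition~\ref{prop:lower}, the implementations with this property are exactly the equalized ones.
\end{proof}

\section{Discussion}\label{sec:discussion}

The link between dropout and the nuclear norm was established for matrix factorization by \citet{cavazza} and for networks with one hidden layer by \citet{mav}. Later work treats structured masks and dropout in the last layer \citep{pal}, and capacity control \citep{abms}. The product form of $\nu$ appears in \citet{landau} for networks with one output.

The closest work is \citet{ma}. Theorems~\ref{thm:envelope} and~\ref{thm:global} are theirs, as are the statements of Proposition~\ref{prop:lower} and Lemmas~\ref{lem:rankone} and~\ref{lem:attained}. So are the all-ones weights and the idea of applying the nuclear norm triangle inequality to rank-one pieces of a deep network. Theirs is the only earlier proof of the envelope theorem at arbitrary depth that we know of. What is new here is the comparison with $Z_S$ in \eqref{eq:correlation} and \eqref{eq:key}. It replaces both the closed form (their Proposition~2.1) and the estimate of each family of terms (their Lemma~3.1). A convex combination then replaces the two conjugations in their Lemma~3.2. Our proof of attainment also repairs a small gap: their Lemma~A.2 restricts to weights with $\|W_j\|_F\le\|M\|_F$, and no such weights implement $M$ when $0<\|M\|_F<1$.

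The other ingredients are known. The variance identity for a single mask is in \citet{cavazza} and \citet{mav}. Revealing independent variables one at a time is the martingale decomposition behind the Efron--Stein inequality \citep[Chapter~3]{blm}. Bounding a second moment from below by correlating with a test variable is the idea of the Cram\'er--Rao bound. The nuclear norm ball is well known to be the convex hull of the rank-one matrices of unit norm \citep[see][]{crpw}. The normalization in Lemma~\ref{lem:attained} is the one that \citet{nts} use to relate path norms to per-unit norms.

By Corollary~\ref{cor:rank}, when $k\ge2$ the induced regularizer lies strictly above its envelope at every map of rank two or more. It would be interesting to compute $\Theta$ at such maps, and so to describe the global optima when the gap condition of Theorem~\ref{thm:global} fails.

\appendix
\section{Proofs of the Remaining Results}

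Neither result below is used in the proof of Theorem~\ref{thm:envelope}.

\subsection{Maps that can be equalized}

\begin{proof}[Proof of Corollary~\ref{cor:rank}]
By Theorem~\ref{thm:envelope} and Lemma~\ref{lem:rankone}, it suffices to show that an equalized network with $k\ge2$ and $N\ne0$ has $\rank W_{k+1}=1$. Let $N=U\Sigma V^\top$ be a compact singular value decomposition and put $Q=UV^\top$, so that $\|Q\|_2=1$ and $\langle Q,N\rangle=s$. For every path $P$,
\[
\langle Q,F(P)\rangle\le\|F(P)\|_*=\|F(P)\|_F=s\,\tau(P).
\]
Summed over all paths, both ends equal $s$. So equality holds for each path.

For the path through $i_1,\dots,i_k$ we have $F(P)=c\,pq^\top$, where $c$ is a scalar, $p$ is column $i_k$ of $W_{k+1}$, and $q^\top$ is row $i_1$ of $W_1C^{1/2}$. All three are nonzero because $s\,\tau(P)>0$. The equality above gives $|p^\top Qq|=\|p\|\|q\|$. Since $\|Qq\|\le\|q\|$, the equality case of Cauchy--Schwarz shows that $p$ is a multiple of $Qq$. As $k\ge2$, we can hold $i_1$ fixed while $i_k$ varies. All columns of $W_{k+1}$ are therefore multiples of one vector.
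\end{proof}

\subsection{Global optima of the dropout objective}

\begin{proof}[Proof of Theorem~\ref{thm:global}]
Expanding the square gives $L(M)=L_0+\|\bar M-N\|_F^2$, where $N=MC^{1/2}$ and $L_0$ is a constant. Put $J(N)=\|\bar M-N\|_F^2+\nu\|N\|_*^2$. By Proposition~\ref{prop:lower}, $L_\theta\ge L_0+J(N)$, with equality exactly for equalized networks.

Let $b=\sigma_1/(1+\nu)$, $N^*=b\,u_1v_1^\top$ and $G=\bar M-N^*$. The gap condition says that $\sigma_2\le\nu b$. Hence $\|G\|_2=\nu b$, while $\langle G,N^*\rangle=\nu b^2$. Using $\langle G,N\rangle\le\nu b\|N\|_*$, we get
\begin{align*}
J(N)-J(N^*)&=\|N-N^*\|_F^2-2\langle G,N-N^*\rangle+\nu\|N\|_*^2-\nu b^2\\
&\ge\|N-N^*\|_F^2+\nu\big(\|N\|_*-b\big)^2.
\end{align*}
Thus $L_\theta\ge L_0+J(N^*)$, with equality exactly for the equalized implementations of $M^*=N^*C^{-1/2}$. Lemma~\ref{lem:rankone} provides such an implementation.
\end{proof}

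\end{document}
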